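# Subtle Reweighting Makes k-means Exactly Solvable on Regular Low-Dimensional Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weights on the instance points were brought into clustering in the hope that slight reweightings lead to better solutions. We prove that they can lead to an exact global optimum of the reweighted data. The result holds in fixed dimension for *regular* data, whose density at the scale of a cluster is comparable throughout their support. With high probability, this includes $m$ samples from a density bounded above and below on a convex body, with up to a small multiple of $m/\log m$ clusters. For k-means, and for Bregman divergences with well-conditioned Hessian, we compute in polynomial time weights in $[1-\epsilon,1]$ together with their unique optimal partition. Here $\epsilon$ may be a small inverse power of $\log m$. Under the Exponential Time Hypothesis, this is optimal up to the exponent, already for regular planar data. Without regularity, the task is NP-hard in dimension three for some constant $\epsilon$.

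**Keywords:** Clustering algorithms, Instance weighting, Bregman divergences, Global optimality.

## 1 Introduction

Boosting turns a weak learner into a strong one by changing the weights of the examples [3]. Several clustering algorithms imitate it, notably k-harmonic means [4, 5]. Nock and Nielsen [1, 2] gave this idea a general form: a weak clusterer makes a small gain on the current weights, which are then updated by minimizing an information divergence. They asked what can be gained by leaving the uniform weights, and their experiments suggest that reweighting helps with local optima. Their bounds, however, compare a clustering only with its predecessors.

Comparing it with the best clustering is much harder. The k-means problem is NP-hard in the plane [6]. The classical exact algorithm takes time $m^{O(kn)}$ for $m$ points in dimension $n$ [7]; see [8] for recent progress and lower bounds. In fixed dimension, the optimal *loss* can be approximated within $1+\epsilon$, by local search [9, 10] or in near-linear time [11]. The partition found need not be optimal for anything close to the input.

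We show that a subtle reweighting closes this gap on regular data of fixed dimension.

- Every local optimum of a reweighted scheme, under swaps of a bounded number of centers, is the *unique global optimum* for its own weights. These weights lie in $[1-\epsilon,1]$ (Theorem 3.1).
- Such weights and their optimal partition can be computed in time $2^{\mathrm{poly}(1/\epsilon)}m^{O(1)}$, with $k$ part of the input (Theorem 3.2).
- On regular planar data, the problem is NP-hard without reweighting. Under the Exponential Time Hypothesis, the least $\epsilon$ that allows polynomial time is $(\log m)^{-\Theta(1)}$ (Theorems 3.2 and 4.1).
- Regularity cannot be dropped in dimension three, unless P = NP (Theorem 4.2).

Our weights have the exponential form of [1], but with the sign opposite to boosting: they favor the points that are already well clustered.

The closest earlier work concerns perturbed instances. An algorithm that returns an exact optimum of a perturbation of its input is called *certified* by Makarychev and Makarychev [13]. Their certified clustering algorithms change the distances by a constant factor. Angelidakis *et al.* [14] reach the factor $1+\epsilon$ for planar independent set. Friggstad *et al.* [12] solve discrete k-means exactly in fixed dimension, under the promise that the optimum survives every $(1+\epsilon)$-perturbation of the distances. We change no distance and make no promise about the optimum.

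The loss we optimize appears in robust clustering [15], and our exchange argument adapts those of [9, 10, 18]. The new step is to show that the information divergence between two weight vectors pays for the entire error of the exchange.

Section 2 gives the definitions. Section 3 presents the scheme and its analysis, and Section 4 the lower bounds. Section 5 concludes.

## 2 Definitions and Preliminaries

Let $S$ be a list of $m$ points, with repetitions allowed, in a closed box $K\subseteq\mathbb R^n$, possibly unbounded. Let $\psi$ be twice continuously differentiable on $K$, with $\Lambda^{-1}I\preceq\nabla^2\psi\preceq\Lambda I$. Its Bregman divergence is
$$D(x,\mu)=\psi(x)-\psi(\mu)-\nabla\psi(\mu)\cdot(x-\mu).$$
The choice $\psi=\|\cdot\|^2$ gives k-means. Other choices give hard-assignment maximum likelihood [16] in other exponential families [17].

We use three standard facts. If $\mu_A$ is the weighted mean of $A\subseteq S$ and $w(A)$ its total weight, then
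$$\|x-\mu\|^2/(2\Lambda)\le D(x,\mu)\le\Lambda\|x-\mu\|^2/2,\tag{2.1}$$
$$D(x,\mu')-D(x,\mu)=D(\mu,\mu')+(\nabla\psi(\mu)-\nabla\psi(\mu'))\cdot(x-\mu),\tag{2.2}$$
$$\sum_{x\in A}w(x)D(x,\mu)=\sum_{x\in A}w(x)D(x,\mu_A)+w(A)D(\mu_A,\mu).\tag{2.3}$$

For a multiset $C$ of $k\ge2$ centers in $K$ and a weight vector $\mathbf w$, put
$$\ell_C(x)=\min_{\mu\in C}D(x,\mu),\qquad L_{\mathbf w}(C)=\sum_{x\in S}w(x)\ell_C(x).$$
The *clusters* of $C$ are obtained by assigning each point to a center attaining this minimum, with arbitrary ties. The loss of a partition is measured from the weighted means of its parts. The optimal partitions into at most $k$ parts are thus the clusterings given by the minimizers of $L_{\mathbf w}$.

**Definition 2.1.** *An $\epsilon$-reweighting is a vector $\mathbf w\in[1-\epsilon,1]^S$.*

Write $M=m/k$, and let $B(x,\rho)$ be the closed Euclidean ball.

**Definition 2.2.** *The instance $(S,k)$ is $(\Lambda,\kappa)$-regular at scale $r$ if:*

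*(R1) $S$ is covered by at most $k/2$ balls of radius $\Lambda r$;*

*(R2) for all $x\in S$ and $\kappa r\le\rho\le r$,*
$$\Lambda^{-1}M(\rho/r)^n\le|S\cap B(x,\rho)|\le\Lambda M(\rho/r)^n .$$

The support may have holes or several distant components. No separation between clusters is required.

**Lemma 2.1.** *Let $P$ be a distribution on $[0,1]^n$ with $\rho^n/\Lambda_0\le P(B(x,\rho))\le\Lambda_0\rho^n$ for all $x$ in its support and all $\rho\le1$. There is $\Lambda=\Lambda(n,\Lambda_0)$ with the following property. For every $\kappa\in(0,1)$ there is $a>0$ such that, if $2\le k\le am/\ln m$, then $m$ independent samples are $(\Lambda,\kappa)$-regular at scale $k^{-1/n}$ with probability at least $1-1/m$.*

*Proof.* Covering the cube gives (R1). For (R2), it suffices to treat the radii $2^{-i}r\ge\kappa r/2$. Given one sample, the number of other samples in such a ball around it is binomial. Its mean is at least a constant times $\kappa^n(\ln m)/a$. For small $a$, Chernoff's bound and a union bound put all these numbers within a factor 2 of their means. ∎

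The lemma covers densities bounded above and below on a convex body. It also covers the BIRCH grids of Gaussians used in [1], truncated to a bounding square, with $\Lambda$ independent of the number of Gaussians.

In Section 3, the constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ depend only on $n$ and $\Lambda$. We assume $(\Lambda,\kappa)$-regularity at a given scale $r$, where $\kappa=\kappa(n,\Lambda)$ is a sufficiently small constant. In particular, $\kappa$ does not depend on $\epsilon$.

## 3 Weighted Clustering and Global Optimality

### 3.1 General Scheme

Fix $\epsilon\in(0,1/2]$, and let $\beta$ be a sufficiently small constant multiple of $\epsilon$. Define
$$c=\frac{\beta}{r^2},\qquad \phi(s)=\frac{1-e^{-cs}}{c},\qquad \Phi(C)=\sum_{x\in S}\phi(\ell_C(x)),\qquad w_C(x)=e^{-c\ell_C(x)}.$$
When $C$ changes to $C'$, each weight is multiplied by $\exp(-c(\ell_{C'}(x)-\ell_C(x)))$. Up to normalization, this is the update of [1] with a constant positive multiplier.

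Let $i(v,v')=v\ln(v/v')-v+v'$ be the information divergence. Direct substitution gives
$$\Phi(C)-\Phi(C')=\big[L_{\mathbf w_C}(C)-L_{\mathbf w_C}(C')\big]+\frac1c\sum_{x\in S}i(w_C(x),w_{C'}(x)).\tag{3.1}$$
The bracket is the *advantage* of $C'$ in the sense of [1]. So if a step does not decrease $\Phi$, its advantage is negative by at least the divergence term. We shall use this margin to pass from local steps to arbitrary ones.

A *$t$-swap* replaces at most $t$ centers by as many points of $K$.

**Theorem 3.1.** *There is $t=O(\epsilon^{-2n})$ such that the following holds for every $(\Lambda,\kappa)$-regular instance. If no $t$-swap decreases $\Phi(C)$, then $\mathbf w_C$ is an $\epsilon$-reweighting and $C$ is the unique minimizer of $L_{\mathbf w_C}$.*

Algorithm 1 is the effective version. Its threshold $\zeta$ and the search in step [2.] are specified in Subsection 3.4.

```
Algorithm 1: Exact-Weighted-Clustering(S, k, r, ε)
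    Initialization: C ← any k points of S;
    repeat
        [1.] if replacing one center by a point of S decreases Φ
             by more than ζ, make this replacement;
        [2.] otherwise, if the search of Lemma 3.5 decreases Φ
             by more than ζ, adopt its result;
    until neither step applies;
    Output: the weights w_C and the clusters of C.
```

**Theorem 3.2.** *On every $(\Lambda,\kappa)$-regular instance, Algorithm 1 returns an $\epsilon$-reweighting and its unique optimal partition. It uses $\exp(O(\epsilon^{-2n-1}))\,m^{O(1)}$ arithmetic operations and evaluations of $\psi$, $\nabla\psi$ and $\exp$. For k-means with rational input, it can return rational weights, with an overhead polynomial in the input length.*

The time is polynomial even for $\epsilon=(\log m)^{-1/(2n+1)}$. The output is within a factor $1/(1-\epsilon)$ of optimal for the unweighted loss. If no $\epsilon$-reweighting changes the optimal partition, the output is the exact unweighted optimum.

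### 3.2 Properties of the clusters

**Lemma 3.1.** *Let $G$ be either $\Phi$, or $L_{\mathbf w}$ with $\mathbf w\in[1/2,1]^S$. Suppose that no replacement of one center of $C$ by a point of $S$ decreases $G$ by more than $a_0Mr^2$, where $a_0$ is a sufficiently small constant. Then:*

*(i) every point is within $O(r)$ of its center;*

*(ii) any two centers are at distance $\gtrsim r$;*

*(iii) every cluster has $\Theta(M)$ points.*

*Proof.* Write $G(C)=\sum_xg_x(\ell_C(x))$. When $G=L_{\mathbf w}$, read $c=\beta=0$ in this proof. In both cases, $e^{-cs}/2\le g_x'(s)\le e^{-cs}$. Call the increase of $G$ caused by deleting a center its *price*.

Let $R_0r$ be the largest Euclidean distance from a point of $S$ to $C$. By (R2), a ball of radius $\theta r$ holds $O(\theta^nM)$ points. For a small constant $\theta$, $k$ such balls cannot cover $S$, so $R_0\ge\theta$. Put $R=\min(R_0,\beta^{-1/2})$ and $s=R^2r^2/(16\Lambda)$.

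Let $x\in S$ be at distance $R_0r$ from $C$. There are $\gtrsim M$ points $y$ within $\theta r/(3\Lambda)$ of $x$. By (2.1), they satisfy $D(y,x)\le s$ and $\ell_C(y)\ge2s$. Since $cs\le1$, adding $x$ as a center saves $\gtrsim R^2Mr^2$. It saves at least as much after a center has been deleted. For small $a_0$, the hypothesis therefore gives
$$\text{every center has price }\gtrsim R^2Mr^2\gtrsim Mr^2.\tag{3.2}$$

By (R1), we can choose at most $k/2$ data points such that every point is within $2\Lambda r$ of one of them. Mark their centers. Some unmarked center $\mu$ has at most $2M$ points.

Take a point $x$ of its cluster, a chosen point $y$ near $x$, and the center $\mu'$ of $y$. By (2.1), $\|\mu-\mu'\|\lesssim\|x-\mu\|+r$. The affine function $D(\cdot,\mu')-D(\cdot,\mu)$ is nonpositive at $y$, so by (2.2) it is $\lesssim r(\|x-\mu\|+r)$ at $x$. Deleting $\mu$ thus costs $x$ at most
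$$O\big(r(\|x-\mu\|+r)\,e^{-cD(x,\mu)}\big)\lesssim(1+R)r^2 .$$
With (3.2), this gives $R^2\lesssim1+R$, so $R\lesssim1$. For small $\beta$ we must have $R=R_0$, which proves (i).

By (i) and (R2), every cluster has $O(M)$ points. Let a center have cluster $A$, and let the nearest other center be at distance $h$. By (2.2), its price is $\lesssim|A|h(r+h)$. Then (3.2) gives $h\gtrsim r$, which is (ii). It also shows that $A$ is nonempty, and that $|A|\gtrsim M$ when $h$ is at most a constant times $r$.

If $h$ exceeds a large enough constant times $r$, then by (i) the cluster contains all data points within $r$ of any of its points. Again $|A|\gtrsim M$. ∎

The next lemma shows that moving a center changes the losses of many points, however small the move.

**Lemma 3.2.** *Let $C$ satisfy (i)–(iii). Let $A\subseteq S$ have $\gtrsim M$ points, all within $O(r)$ of some $\nu\in K$. Then*
$$\sum_{x\in A}\big(D(x,\nu)-\ell_C(x)\big)^2\gtrsim Mr^2\operatorname{dist}(\nu,C)^2 .$$

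*Proof.* Assume $h=\operatorname{dist}(\nu,C)>0$. By (i) and (ii), only $O(1)$ centers serve points of $A$. For each such center $\mu$, the function $D(\cdot,\nu)-D(\cdot,\mu)$ is affine, with gradient of norm at least $h/\Lambda$. Its absolute value is at least $\tau rh/(2\Lambda)$ outside a slab of width $\tau r$.

The part of this slab within $O(r)$ of $\nu$ is covered by $O(\tau^{1-n})$ balls of radius $\tau r$. By (R2), it holds $O(\tau M)$ points, provided $\kappa\le\tau$. For a small constant $\tau$, half of $A$ avoids all the slabs. ∎

### 3.3 From local to global optimality

Throughout this Subsection, $C$ satisfies (i)–(iii). By (i), $w_C(x)\ge1-O(\beta)$, so $\mathbf w_C$ is an $\epsilon$-reweighting.

To prove both theorems at once, we allow tolerances $\zeta\ge0$ and $0\le\sigma\le r$. Let $\mathbf w$ be any $\epsilon$-reweighting with
$$|w(x)-w_C(x)|\le\zeta/(mr^2)\quad\text{for all }x.\tag{3.3}$$
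Let $A_1,\dots,A_k$ be an optimal partition for $\mathbf w$, with weighted means $\mu_1^*,\dots,\mu_k^*$. Lemma 3.1 applies to it.

Let $\pi_j\in C$ be a center closest to $\mu_j^*$ in Euclidean distance, and put
$$h_j=\|\mu_j^*-\pi_j\|\lesssim r,\qquad E=M\sum_jh_j^2 .$$
Let $\delta$ be a sufficiently small constant multiple of $\beta$. Fix any points $\nu_j\in K$ with
$$\|\nu_j-\mu_j^*\|\le\delta h_j+\sigma.\tag{3.4}$$
Write $\ell=\ell_C$. For $x\in A_j$, define
$$\ell^*(x)=D(x,\nu_j),\qquad e(x)=D(x,\pi_j)-\ell(x)\ge0 .$$

**Lemma 3.3.** *There are at most $k$ multisets $C_1,C_2,\dots$, each obtained from $C$ by replacing at most $t=O(\delta^{-2n})$ centers by as many of the $\nu_j$, such that*
$$\sum_i\big(\Phi(C_i)-\Phi(C)\big)\le\sum_{x\in S}\big(\phi(\ell^*(x))-\phi(\ell(x))\big)+\delta\sum_{x\in S}e(x).\tag{3.5}$$
*Each $C_i$ has a center within $\rho=O(r)$ of every data point.*

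*Proof.* Take a randomly shifted grid whose side is a large constant times $r/\delta$. Put each center of $C$ in the cell that contains it, and each index $j$ in the cell of $\pi_j$.

Call $x\in A_j$ *cut* if its center in $C$ and $\pi_j$ lie in different cells. These two centers are $O(r)$ apart, so $x$ is cut with probability at most $\delta$. Fix a shift for which $\sum_{x\text{ cut}}e(x)\le\delta\sum_xe(x)$.

By (ii), applied to both clusterings, a cell holds at most $t_0=O(\delta^{-n})$ centers and at most $t_0$ indices. The differences between these two counts lie in $[-t_0,t_0]$ and sum to zero over the occupied cells.

Order these cells so that all partial sums stay in $[-t_0,t_0]$. If there are more than $2t_0+1$ cells, two of the first $2t_0+2$ partial sums agree. In either case, some nonempty group of at most $2t_0+1$ cells has equally many centers and indices. Remove it and repeat. For the $i$-th group, let $C_i$ replace its centers by the $\nu_j$ of its indices.

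Consider $x\in A_j$. The swap that introduces $\nu_j$ changes the term of $x$ in $\Phi$ by at most $\phi(\ell^*(x))-\phi(\ell(x))$.

If a different swap deletes the center of $x$, then $x$ is cut and that swap keeps $\pi_j$. It changes the term by at most $e(x)$, since $\phi'\le1$.

All other swaps keep the center of $x$ and do not increase the term. Summing over $x$ gives (3.5). In each case, the center used for $x$ is within $O(r)$ of it. ∎

**Lemma 3.4.** *If $\Phi(C_i)\ge\Phi(C)-2\zeta$ for all $i$, then $\beta E\lesssim k\zeta+m\sigma^2$.*

*Proof.* The optimal weighted loss is at most $L_{\mathbf w}(C)$. Apply (2.3) to each $A_j$, first with center $\pi_j$ and then with center $\nu_j$. This gives
$$\sum_xe(x)\le2\sum_xw(x)e(x)\le2\sum_jw(A_j)D(\mu_j^*,\pi_j)\lesssim E,\tag{3.6}$$
$$\sum_xw(x)\big(\ell^*(x)-\ell(x)\big)\le\sum_jw(A_j)D(\mu_j^*,\nu_j)\lesssim\delta^2E+m\sigma^2.\tag{3.7}$$

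Both $\ell$ and $\ell^*$ are $O(r^2)$, and on this range $\phi''\le-c/2$. Since $\phi'(\ell(x))=w_C(x)$, Taylor's formula and (3.3) give
$$\sum_x\big(\phi(\ell^*)-\phi(\ell)\big)\le\sum_xw\,(\ell^*-\ell)-\frac c4\sum_x(\ell^*-\ell)^2+O(\zeta).\tag{3.8}$$
Combining (3.5)–(3.8) with the hypothesis, we obtain
$$c\sum_x(\ell^*-\ell)^2\lesssim k\zeta+\delta E+m\sigma^2 .$$

By (3.4), $\operatorname{dist}(\nu_j,C)^2\ge h_j^2/8-\sigma^2$. Lemma 3.2, applied to each $A_j$, then gives
$$\beta E\lesssim c\sum_x(\ell^*-\ell)^2+m\sigma^2\lesssim k\zeta+\delta E+m\sigma^2 .$$
The constants do not depend on $\delta$ or $\beta$. When $\delta/\beta$ is small enough, the term $\delta E$ is absorbed by the left-hand side. ∎

*Proof of Theorem 3.1.* Lemma 3.1 applies to $C$. Take $\mathbf w=\mathbf w_C$, $\zeta=\sigma=0$ and $\nu_j=\mu_j^*$, where the $\mu_j^*$ form any minimizer of $L_{\mathbf w}$. Lemma 3.4 gives $E=0$. The $k$ distinct points $\mu_j^*$ therefore all belong to $C$, so they form $C$. ∎

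### 3.4 Properties of Algorithm 1

For a sufficiently small constant $b$, set
$$\sigma=b\sqrt\beta\,r/m^2,\qquad\zeta=b^2\beta r^2/m^3 .$$
The *candidates* of $C$ are the projections onto $K$ of the points
$$\mu+2^{-i}rz,\qquad\mu\in C,\quad z\in\mathbb Z^n,\quad\|z\|=O(1/\delta),\quad0\le i\le\log_2(2\sqrt n\,r/\sigma).$$

The $\nu_j$ in (3.4) can be chosen among the candidates. Indeed, take the largest spacing $2^{-i}r$ not exceeding $(\delta h_j+\sigma)/\sqrt n$, and round $\mu_j^*$ to the lattice with this spacing and origin $\pi_j$. Projection onto $K$ does not increase the distance to $\mu_j^*$.

Call a $t$-swap *admissible* if it introduces only candidates and leaves a center within $\rho$ of every data point. Here $\rho$ is the radius of Lemma 3.3, taken large enough that $C$ itself has this property.

**Lemma 3.5.** *Let $C$ satisfy (i)–(iii). With $\exp(O(\epsilon^{-2n-1}))\,m^{O(1)}$ operations, one can find $k$ centers whose value of $\Phi$ is at most that of every admissible swap.*

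*Proof.* Put $\rho'=\Lambda\rho$. By (2.1), a point that has a center within $\rho$ is served by a center within $\rho'$.

Let $T=2nt+1$. Consider the $T$ grids of side $3\rho'T$, shifted diagonally by multiples of $3\rho'$. A given position is within $\rho'$ of a wall in at most $n$ of them. A swap changes at most $2t$ positions, so in some grid all of these are farther than $\rho'$ from the walls.

For each grid and each cell, list the changes that delete at most $t$ centers and add at most $t$ candidates in that cell, all farther than $\rho'$ from the walls. Keep those that leave every data point of the cell within $\rho$ of a center.

A data point is then affected only by the change in its own cell, so the effects on $\Phi$ add. Dynamic programming over the occupied cells, indexed by the net number of centers added, finds the best combination with net number zero. Return the best result over the $T$ grids.

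By (ii), a cell contains $\epsilon^{-O(1)}$ centers and $\epsilon^{-O(1)}\ln m$ candidates. Its list has size at most $\epsilon^{-O(t)}(\ln m)^t\le\epsilon^{-O(t)}\,t!\,m$. Since $t=O(\epsilon^{-2n})$, the bound follows. ∎

*Proof of Theorem 3.2.* Step [2.] runs only when step [1.] fails, so Lemma 3.1 applies whenever the search is called. Since $0\le\Phi\le m/c$, there are $O(m^4/\epsilon^2)$ iterations. This proves the time bound.

At termination, no admissible swap decreases $\Phi$ by more than $\zeta$. Take any optimal partition for the returned weights, and choose the $\nu_j$ among the candidates. Lemma 3.4 gives $E\lesssim b^2r^2/m^2$. By (R2), $M\ge1$, so
$$h_j\lesssim br/m\quad\text{for all }j.\tag{3.9}$$
By (ii), $j\mapsto\pi_j$ is then a bijection onto $C$.

It remains to show that this precision determines the partition. We use the margin argument familiar from Hartigan's method [19]. Let $x\in A_j$ and $i\ne j$. By (i), (ii) and (2.1),
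$$\|x-\mu_i^*\|\gtrsim r\gtrsim\|x-\mu_j^*\|.$$
Moving $x$ to $A_i$ shifts the mean of that part by $w(x)(x-\mu_i^*)/(w(A_i)+w(x))$. This move cannot decrease the weighted loss, so (2.3) implies
$$D(x,\mu_i^*)-D(x,\mu_j^*)\gtrsim\|x-\mu_i^*\|^2/m .$$

By (2.2) and (3.9), replacing $\mu_i^*,\mu_j^*$ with $\pi_i,\pi_j$ changes the left-hand side by $O(b\|x-\mu_i^*\|^2/m)$. For small $b$, it stays positive. Hence $\pi_j$ is the only center of $C$ attaining $\ell_C(x)$, and every optimal partition equals the output.

For k-means with rational input, round the parameters to rationals. Evaluate $\Phi$ within $\zeta/4$, and round the output weights as (3.3) allows. Accepted steps still gain $\zeta/2$, and at termination no step gains more than $2\zeta$, so the proof is unchanged. All centers keep polynomial bit length. ∎

## 4 Lower Bounds

Both results concern k-means. We use the fact that Max-Cut on cubic graphs is NP-hard to approximate within some constant factor [20]. Fix a cubic graph with $N$ vertices and maximum cut size $\chi$.

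In both constructions, a cluster consists of many points with mean $p$ and a few extra points, called *leaves*. By (2.3), if the cluster has total weight $W_p$, its loss is the loss measured from $p$, minus
$$\Big\|\sum_{x\text{ leaf}}w(x)(x-p)\Big\|^2\Big/W_p.\tag{4.1}$$

### 4.1 Regular data with less reweighting

**Theorem 4.1.** *There is an absolute constant $\Lambda$ such that, for every fixed $\kappa\in(0,1)$, the following holds on $(\Lambda,\kappa)$-regular planar instances.*

*(a) For every fixed $b>0$, finding an $m^{-b}$-reweighting together with an optimal partition for it is NP-hard. In particular, so is the unweighted problem.*

*(b) Under the Exponential Time Hypothesis [21], there is $b>0$ for which no polynomial-time algorithm does this with $(\log m)^{-b}$-reweightings.*

We first build a regular background. The *sites* are $Z=\{0,\dots,2N+2\}^2$, and $k=|Z|$. Let $\lambda$ be a small absolute constant with $1/\lambda$ an integer, and let $q\ge10/\kappa$ be a fixed multiple of $2/\lambda$.

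Divide the unit square centered at each site into $q^2$ equal subsquares, and place $W$ points at their midpoints as follows. A fraction $\lambda$ is spread evenly over all the midpoints. The rest, called the *core*, is spread evenly over the midpoints in the concentric square of side $\lambda$. Let $L_0$ be the unweighted loss of these points, divided by $W$.

**Lemma 4.1.** *For any $k$ centers $C$, with $h_p=\operatorname{dist}(p,C)$,*
$$L_0(C)\ge L_0(Z)+\tfrac14\sum_{p\in Z}h_p^2 .$$

*Proof.* Let $U$ be the number of sites with $h_p>1/10$, so that $U\le100\sum_ph_p^2$. Give each other site its nearest center. These centers are distinct, which leaves $U$ spare centers.

Call a square *disturbed* if $h_p>1/10$ or if it is within distance 2 of a spare center. There are $O(U)$ disturbed squares. The core of such a square costs at least $(1-\lambda)(h_p^2/2-\lambda^2)$, while the whole square costs $O(\lambda)$ under $Z$.

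In an undisturbed square, assigning all points to the center of its site costs exactly $h_p^2$ more than under $Z$. A point can do better only with the center of one of the eight adjacent sites $p'$.

Put $h=\max(h_p,h_{p'})$. Such a point saves $O(h)$, lies within $O(h)$ of the boundary of its square, and is not in the core. These points form a fraction $O(\lambda h)$ of the square's points, because the midpoints start half a spacing from the boundary. The total saving is therefore $O(\lambda)\sum_ph_p^2$.

Altogether, $L_0(C)-L_0(Z)\ge(1/2-O(\lambda))\sum_ph_p^2$. ∎

*Proof of Theorem 4.1.* Let $H$ be the Laplacian of the graph. It is positive semidefinite, so, as in [22],
$$\max_{s,s'\in\{\pm1\}^N}s^\top Hs'=4\chi.$$

The rows $y=2i$ and the columns $x=2j$ of $Z$, for $1\le i,j\le N$, are called *wires*. Put a leaf at the midpoint of each unit segment of each wire. Then make two changes.

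- Move the first and last leaf of each wire inward by $1/(8W)$.
- At the crossing $p=(2j,2i)$, move the two adjacent leaves of the row to $p\pm(1/2,aH_{ij})$, where $a$ is a small constant times $N^{-2}$.

Take $W$ to be a sufficiently large polynomial in $N$. The instance is $(\Lambda,\kappa)$-regular at scale 1, with $\Lambda$ depending only on $\lambda$.

The leaves cost $O(k)$ under $Z$. By Lemma 4.1, an optimal solution has $\sum_ph_p^2=O(k/W)$. Each square therefore keeps its background points, and each leaf joins one of its two adjacent sites.

For such an assignment, let $V_p$ be the sum of $x-p$ over the leaves given to $p$. By (4.1), the loss is
$$\text{const}-\frac1W\Big(\sum_p\|V_p\|^2-\tfrac14\,\#\{\text{leaves given to end sites of wires}\}\Big)+O(k/W^2).\tag{4.2}$$
The subtracted count comes from the inward shifts. The effect of these shifts on $V_p$ is absorbed in the error term.

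If $a$ were zero, the bracket would award $1/4$ for each wire and each interior site that takes exactly one of its two leaves on that wire. This is maximal precisely when, on each wire, all leaves go in the same direction. Restoring $a$ changes the bracket by $O(aN^2)$, so every maximizer still has this form.

Encode the directions of the rows and columns by $s,s'\in\{\pm1\}^N$. At a crossing,
$$V_p=s_i(1/2,aH_{ij})+s_j'(0,1/2).$$
The squared offset of each leaf is counted once, whichever site takes it. The bracket is therefore a computable constant plus $a\,s^\top Hs'$.

The optimal loss is thus a computable constant minus $4a\chi/W$, up to $O(k/W^2)$. Since this loss is $O(kW)$, approximating it within a factor $1+N^{-b_0}$ determines $\chi$, for some constant $b_0$ and all large $N$. An optimal partition for an $\epsilon$-reweighting approximates it within $1/(1-\epsilon)$.

Repeating every point equally often preserves regularity and all loss ratios. For (a), polynomially many repetitions make $m^{-b}\le N^{-b_0}/2$.

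For (b), the hypothesis excludes time $2^{N^\gamma}$ for cubic Max-Cut, for some $\gamma>0$. Repeat the points until $\log m$ is about $N^{\gamma/2}$, and take $b>2b_0/\gamma$. ∎

### 4.2 Irregular data

**Theorem 4.2.** *There is $\epsilon_0>0$ such that, for unrestricted data in $\mathbb R^3$, finding an $\epsilon_0$-reweighting together with an optimal partition for it is NP-hard.*

*Proof.* We use the moment curve $\Gamma(y)=(y,y^2,y^3)$, whose points are known to have a complete Delaunay graph (see [23]). Let $\lambda$ be a small rational constant. Put $k=N$ and $y_i=\lambda i/N$, and place $W$ copies of each $p_i=\Gamma(y_i)$.

For an edge $e=\{i,j\}$, define
$$Q_e(y)=(y-y_i)^2(y-y_j)^2\big((y+y_i+y_j)^2+1+2(y_i+y_j)^2-2y_iy_j\big).$$
This polynomial is $y^6+y^4$ plus terms of degree at most three. Matching coefficients gives a rational point $x_e$ and a number $R_e$ with
$$\|\Gamma(y)-x_e\|^2=R_e+Q_e(y)\quad\text{for all }y.$$

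Place a leaf at $x_e$. Its squared distance is $R_e$ to $p_i$ and to $p_j$, and at least $R_e+(\lambda/N)^4$ to every other $p_l$. Moreover, $x_e-p_i=(0,1/2,0)+O(\lambda)$.

Fix any $\epsilon_0$-reweighting. Its optimal loss is $O(N)$, so every $p_i$ has a center within $O(\sqrt{N/W})$. When $W$ is a large enough polynomial in $N$, each $p_i$ has its own cluster, and each leaf joins an endpoint of its edge. The optimal partition is thus an orientation of the graph.

By (4.1), an orientation with indegrees $d_i$ has weighted loss
$$\sum_ew(x_e)R_e-\big(1+O(\epsilon_0+\lambda)\big)\frac1{4W}\sum_id_i^2 .$$
The first sum does not depend on the orientation. The optimal partition therefore maximizes $\sum_id_i^2$ within a factor $1-O(\epsilon_0+\lambda)$.

For $d\in\{0,1,2,3\}$ we have $d^2=|2d-3|+3d-3$. With $s_i=\operatorname{sign}(2d_i-3)$, it follows that
$$\sum_id_i^2-\frac{3N}2=\sum_i|2d_i-3|=\sum_e\big(s_{\mathrm{head}(e)}-s_{\mathrm{tail}(e)}\big)\le2\operatorname{cut}(s).$$
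Orienting the edges of a maximum cut toward one side makes $\sum_i|2d_i-3|\ge2\chi$. Since $\chi\ge3N/4$, the optimal partition yields a cut of size $(1-O(\epsilon_0+\lambda))\chi$. For small $\epsilon_0$ and $\lambda$, finding such a cut is NP-hard. ∎

## 5 Conclusion

The weighting framework of [1] sought an analogue of boosting for clustering. On regular data of fixed dimension, Theorem 3.1 provides one: a procedure that moves only a bounded number of centers at a time, coupled with exponential weights, can stop only at a global optimum of the reweighted data. The weights may tend to uniform as the sample grows. Already in the plane, an inverse polylogarithmic change suffices for polynomial time, and under the Exponential Time Hypothesis it is necessary.

The guarantee of exactness concerns the weights that the algorithm returns, and our constants are far from practical. We have not settled the case of arbitrary planar data, which lies between Theorems 3.2 and 4.2. Nor do our proofs cover the soft memberships of EM and k-harmonic means.
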